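# Private Learning under Partly Known Measures

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Whoever promises confidentiality to the subjects of a study seldom begins in complete ignorance of the population they come from. Without such a promise, prior knowledge of the population is mostly a convenience. With it, prior knowledge can decide whether anything is learned at all. This paper determines how much is needed, for every hypothesis class, by learners which make a bounded number of measurements.

We model the promise by differential privacy [12]. The classes which can be learned privately under every measure are those of finite Littlestone dimension [3, 10], and this excludes even the upwards-closed subsets of an infinite linear order. When the measure is known, or a public sample from it is available, finite VC dimension is enough [2, 4]. Brown [7] constructs explicit private learners for the upwards-closed subsets of the unit interval under any one known measure, and asks how much must be known about the measure in order to learn a given class privately.

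Partial knowledge is described by a family $\mathcal P$ of measures which contains the true one. Two conditions on $\mathcal P$ are known to make every VC class privately learnable. The first is smoothness with respect to a fixed measure [14]. Blanchard, Shetty and Rakhlin [5] weaken this to uniform absolute continuity, which they call generalized smoothness and present as a characterization. The second is learnability in total variation, by [9] together with the recent theorem of Afzali et al. [1]. Neither condition implies the other, so neither is necessary for arbitrary families. In particular, necessity in [5] has to be understood for families closed under mixing.

We separate the population from what is measured about it. The members of $\mathcal P$ live on a space $M$ of possible individuals, the hypothesis class $\mathfrak X$ lives on a space $Y$, and a measurement $\phi:M\to Y$, such as a real-valued risk score, connects them. The learner must be private and accurate for every $\phi$. It may evaluate $\phi$ at a bounded number of individuals, real or invented, chosen adaptively. Its computation is unrestricted.

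Call $\mathcal P$ *predictable* if boundedly many samples suffice to produce, with no regard for privacy, a measure whose density with respect to the true one is bounded below at most points. In coding terms, the estimate loses boundedly many bits on a fresh individual. The loss need not tend to zero. Our main theorem says that $\mathfrak X$ is privately learnable under $\mathcal P$ exactly when one of the following holds:

1. $\mathfrak X$ has finite Littlestone dimension;
2. $\mathfrak X$ has finite VC dimension and $\mathcal P$ is predictable;
3. the members of $\mathcal P$ are uniformly close to measures with boundedly many atoms.

Thus all VC classes which need any information about the measure need the same information, and linear orders are a complete test of whether one has it. The reductions are quantitative. At fixed accuracy, a learner with $\ell$ examples and $q$ evaluations of $\phi$ yields a predictor which uses $O(\ell^3)$ samples and loses $O(\ell+q)$ bits. A predictor with $m$ samples and a loss of $b$ bits yields learners whose sample size is polynomial in $m$, $b$ and the VC dimension.

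The main contribution is the necessity of predictability. An unpredictable family need not contain the hard measures of [3]. It may also let a learner manufacture many new members of the population from a few training points, and privacy for the training points says nothing directly about what is read at the new ones. The bound on evaluations is essential: we give an unpredictable family under which linear orders are privately learnable once it is removed. We do not characterize learnability without that bound.

Section 2 contains the definitions and the results we quote. Section 3 turns weak agreement between independent runs of an algorithm into privacy, and Section 4 uses this to construct learners. Section 5 extracts a predictor from a private learner. Section 6 assembles the classification, treats pure privacy, and gives the example just mentioned.

## 2 Learners and Predictors

All spaces are standard Borel and all maps are Borel. We write $2=\{0,1\}$ and $[N]=\{1,\dots,N\}$, and we identify sets with their indicator functions. A *kernel* assigns a probability measure measurably to each input.

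For a signed measure $\lambda$, let $\|\lambda\|$ be its total variation norm and $\lambda^+$ its positive part. For probability measures put $\Delta(P,P')=\frac12\|P-P'\|=\|(P-P')^+\|$. By $d\nu/d\mu$ we mean the density of the part of $\nu$ which is absolutely continuous with respect to $\mu$. When measures depend measurably on a parameter, densities and Hahn decompositions can be chosen jointly measurable, and we always choose them so.

Fix spaces $M$ and $Y$, a nonempty family $\mathcal P$ of probability measures on $M$, and a nonempty class $\mathfrak X$ of Borel subsets of $Y$. To avoid questions of measurability, we assume that each member of $\mathfrak X$ is the pointwise limit of a sequence from a fixed countable subclass $\mathfrak X_0$. The class $\{(a,1]:a\in[0,1]\}$ satisfies this assumption. A *measurement* is a map $\phi:M\to Y$.

**Definition 1.** (i) A kernel $A$ on $Z^\ell$ is *$(\alpha,\beta)$-private* if $A(\sigma)(E)\le e^\alpha A(\sigma')(E)+\beta$ for every event $E$ and all $\sigma,\sigma'$ which differ in one coordinate.

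(ii) An *$(\ell,q)$-learner* receives $\sigma\in(M\times2)^\ell$ and a random seed. It queries $q$ points of $M$ in succession and is told the value of $\phi$ at each. It then outputs a name for a hypothesis $h:M\times Y\to2$, where $h(x,y)$ is jointly measurable in the name, $x$ and $y$.

(iii) The learner is *$(\alpha,\beta)$-private* if, for every fixed measurement, the kernel from $\sigma$ to the output is $(\alpha,\beta)$-private.

The queries are not published. The hypothesis need not belong to $\mathfrak X$, and it may consult both the individual $x$ and the value $\phi(x)$.

**Definition 2.** A learner has *error at most $\epsilon$ on $\mathcal P$* if, for every $\mu\in\mathcal P$, every measurement $\phi$ and every $X\in\mathfrak X$,
$$\Pr\big[h(x,\phi(x))\ne X(\phi(x))\big]\le\epsilon .$$
Here $x$ and the training points are independent with law $\mu$, and the training labels are given by $X\circ\phi$.

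We say $\mathfrak X$ is *privately learnable under $\mathcal P$* if for all $\epsilon,\alpha\in(0,1)$ there are finite $\ell\geq1$ and $q$ and an $(\alpha,\epsilon/\ell)$-private $(\ell,q)$-learner with error at most $\epsilon$ on $\mathcal P$. It is *purely* privately learnable if the learners can be taken $(\alpha,0)$-private.

The weak requirement $\beta=\epsilon/\ell$ only strengthens the necessity results. The learners we construct achieve any $\beta$ with $\ell$ proportional to $\log\beta^{-1}$.

**Definition 3.** An *$(m,b,\epsilon)$-predictor* for $\mathcal P$ is a kernel $\xi\mapsto\nu_\xi$ from $M^m$ to $M$ such that, for every $\mu\in\mathcal P$,
$$\Pr_{\xi\sim\mu^m,\ x\sim\mu}\Big[\frac{d\nu_\xi}{d\mu}(x)<2^{-b}\Big]\le\epsilon .$$
The family is *predictable* if for every $\epsilon>0$ it has such a predictor for some finite $m,b\ge0$. It is *uniformly atomic* if for every $\epsilon>0$ there is $k$ such that each of its members gives mass at least $1-\epsilon$ to some set of at most $k$ points.

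Generalized smoothness is predictability with $m=0$. A family which is learnable in total variation is predictable with $b=1$. By Markov's inequality, a family is also predictable if some density estimator has uniformly bounded Kullback–Leibler risk on it.

For an example which is neither smooth nor learnable, take all measures on $\mathbf R$ which are concentrated on some bounded interval $J$ and have density at most $2/|J|$. The uniform measure on the interval with center $\xi_1$ and radius $4\epsilon^{-1}|\xi_1-\xi_2|$ is a $(2,\log_2(16/\epsilon),\epsilon)$-predictor for this family.

A *threshold distribution on $[N]$* is a probability measure on $[N]\times2$ concentrated on the graph of $j\mapsto\mathbf 1[j>t]$ for some $0\le t\le N$. We use the following published results.

**Lemma 1.**

*(i) ([10]) If $\mathfrak X$ has finite Littlestone dimension, then an $(\alpha,\beta)$-private algorithm learns it with expected error $\epsilon$, under every measure on $Y$, from $O(\log\beta^{-1})$ examples. The constant depends on $\mathfrak X$, $\epsilon$ and $\alpha$.*¹

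*(ii) ([3, Theorem 3], after Shelah and Hodges) If $\mathfrak X$ has infinite Littlestone dimension, then for every $N$ there are $y_0,\dots,y_N\in Y$ and $X_0,\dots,X_N\in\mathfrak X$ with $X_t(y_j)=\mathbf 1[j>t]$.*

*(iii) ([3, Theorem 1]) There is $c>0$ such that, for every $n\ge2$ and all sufficiently large $N$, no $(0.1,cn^{-3})$-private algorithm with $n$ examples and outputs in $2^{[N]}$ has error at most $1/16$ with probability at least $15/16$ on every threshold distribution on $[N]$.*

*(iv) ([6]) Suppose $\mathfrak X$ has VC dimension at most $d\geq1$. For some $r=O(d\epsilon^{-1}\log\epsilon^{-1})$ and any measure and target, with probability at least $1/2$ every member of $\mathfrak X_0$ consistent with $r$ random examples has error at most $\epsilon$.*

¹ No difficulty of measurability arises here. The dual class also has finite Littlestone dimension, so $\mathfrak X_0$ divides $Y$ into only countably many cells, and every member of $\mathfrak X$ is a union of cells.

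## 3 Privacy by Aggregation

We show that an algorithm can be made private if its output distribution usually dominates a fixed measure on good outputs, however small that measure is. Related conversions by correlated sampling appear in [1, 8, 13, 15]. Our version combines sample-and-aggregate and geometric smoothing [19] with random stopping [17]. A similar geometrically weighted mechanism is used in [11].

Given a loss $\lambda:W\times Z\to2$ and a probability measure $D$ on $Z$, write $\operatorname{err}_D(w)=\int\lambda(w,z)\,dD(z)$.

**Lemma 2.** *Let $P$ be a kernel from $Z^m$ to $W$, let $\alpha\in(0,1]$, and let $\beta,\epsilon,\rho\in(0,1/2]$. There is an $(\alpha,\beta)$-private algorithm with outputs in $W$, using*
$$O\Big((m+\epsilon^{-1})\,\alpha^{-1}\log\frac1{\alpha\beta\epsilon\rho}\Big)$$
*examples, which has the following property. Suppose $D$ admits a finite measure $\Pi$, concentrated on $\{w:\operatorname{err}_D(w)\le\epsilon\}$, with*
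$$\|\Pi\|\ge\rho,\qquad \mathbf E_{\sigma\sim D^m}\|(\Pi-P_\sigma)^+\|\le\|\Pi\|/16. \tag{1}$$
*Then, on independent examples from $D$, the output has error at most $6\epsilon$ with probability at least $1-\epsilon$. The sample size, and a bound on the number of evaluations of $\lambda$, depend only on $m,\alpha,\beta,\epsilon,\rho$.*

*Proof.* For an integer $u\ge2$ to be chosen, put
$$a=\alpha/2,\qquad t=4u+1,\qquad T=2t,\qquad \kappa=e^{-3au},\qquad \vartheta=Te^{-au}.$$
Divide the data into $T$ blocks of size $m$ and a validation sample of size $v=\lfloor u/\epsilon\rfloor$. Let $P_1,\dots,P_T$ be the values of the kernel on the blocks, and let $k(w)$ be the number of mistakes of $w$ on the validation sample. Let $P_{(j)}$ be the measure whose density is pointwise the $j$th largest of the densities of the $P_i$. This does not depend on the dominating measure. Put
$$G=\max_{1\le j\le t}e^{-a(t-j)}P_{(j)},\qquad H=e^{-ak}G+\kappa\delta_\bot ,$$
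where $\bot$ is an extra point. We aim to sample from $H/\|H\|$, replacing $\bot$ at the end by a fixed element of $W$.

Let primes refer to a neighboring data set. If a validation example has changed, then $H\le e^aH'$. If a block has changed, then $P_{(j)}\le P'_{(j-1)}$ for $j\ge2$, so
$$G\le e^aG'+e^{-4au}P_{(1)}.$$
The last term has mass at most $\vartheta\kappa$. In either case $H(E)\le e^aH'(E)+\vartheta\kappa$ for all $E$, and symmetrically. Since $\|H\|\ge\kappa$, we obtain $\|H'\|\le(e^a+\vartheta)\|H\|$ and
$$\frac{H(E)}{\|H\|}\le e^a(e^a+\vartheta)\frac{H'(E)}{\|H'\|}+\vartheta\le e^\alpha\frac{H'(E)}{\|H'\|}+3\vartheta .$$

To sample, put $S=\sum_iP_i\ge G$ and repeat the following round. With probability $\kappa/(T+\kappa)$, output $\bot$. Otherwise draw $w$ from $S/T$ and output it with probability $e^{-ak(w)}\frac{dG}{dS}(w)$. The output of one round has the subprobability law $H/(T+\kappa)$. If we give up after $\lceil(1+T/\kappa)\log\vartheta^{-1}\rceil$ rounds, the resulting law is therefore within $\vartheta$ of $H/\|H\|$ in the distance $\Delta$. This is our algorithm, and it is $(\alpha,7\vartheta)$-private.

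Now assume (1). Write $f_\sigma=dP_\sigma/d\Pi$ and
$$W_0=\{w:\Pr[f_\sigma(w)<1/2]\le1/4\}.$$
Off $W_0$ we have $\mathbf E(1-f_\sigma(w))^+\geq1/8$, so (1) gives $\Pi(W_0)\ge\rho/2$. For $\Pi$-almost every $w\in W_0$, at least $t$ blocks have density at least $1/2$ at $w$, except with probability $e^{-u}$ by Hoeffding's inequality. Also $k(w)\le2u$, except with probability $e^{-u/3}$ by Chernoff's inequality. By Markov's inequality, except with probability $4e^{-u/3}$, both hold on at least half the $\Pi$-mass of $W_0$. As $G\ge P_{(t)}$, this gives
$$\|H\|\ge\rho e^{-2au}/8 .$$

If $\operatorname{err}_D(w)>6\epsilon$, then $\mathbf E e^{-ak(w)}\le\exp(-6\epsilon v(1-e^{-a}))\le\kappa$, because $\epsilon v\ge2u/3$ and $1-e^{-a}\ge3a/4$. The measure $G$ has mass at most $T$ and is independent of the validation sample. Hence these $w$ and $\bot$ together have expected $H$-mass at most $(T+1)\kappa$. The algorithm thus fails with probability at most $4e^{-u/3}+17\vartheta/\rho$.

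Some $u=O(\alpha^{-1}\log(1/(\alpha\beta\epsilon\rho)))$ makes this at most $\epsilon$ and makes $7\vartheta\le\beta$. †

## 4 Predictable Measures

A few correctly labeled examples determine an accurate member of a VC class. A predictor lets us guess such examples with small but bounded probability, and Lemma 2 requires no more.

**Lemma 3.** *Suppose $\mathfrak X$ has VC dimension at most $d\geq1$ and $\mathcal P$ has an $(m,b,\epsilon)$-predictor, where $\epsilon\le1/6$. For all $\alpha\in(0,1]$ and $\beta\in(0,1/2]$ there is an $(\alpha,\beta)$-private $(\ell,q)$-learner with outputs in $\mathfrak X$ and error at most $21\epsilon$ on $\mathcal P$, where $q$ is finite and*
$$\ell\le\operatorname{poly}(m,b,d,\epsilon^{-1},\alpha^{-1})\cdot\log\beta^{-1}.$$

*Proof.* Take $r$ from Lemma 1(iv), and put $k=\lceil\log_2(16r)\rceil$ and $W=(M\times2)^r$. For $w=(x_i,c_i)_{i\le r}\in W$, let $X_w$ be the first member of $\mathfrak X_0$ with $X_w(\phi(x_i))=c_i$ for all $i$, or a fixed member if there is none. The loss of $w$ on $(x,c)$ is $\mathbf 1[X_w(\phi(x))\ne c]$, and evaluating it takes $r+1$ queries.

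Given $km$ examples $\sigma$, apply the predictor to $k$ disjoint blocks and let $\bar\nu$ be the average of the results. Let $P_\sigma$ be the law of $r$ independent points from $\bar\nu$ with uniformly random labels. This kernel does not involve $\phi$.

We verify (1). Fix $\mu\in\mathcal P$, a measurement and a target. Put
$$A=\Big\{x:\ \Pr_\xi\Big[\frac{d\nu_\xi}{d\mu}(x)<2^{-b}\Big]\le\frac12\Big\},$$
so that $\mu(A)\ge1-2\epsilon\ge1/2$. Let $\Gamma$ be the law of $r$ correctly labeled independent points from $\mu(\cdot\mid A)$. By Lemma 1(iv), the $w$ of error at most $3\epsilon$ have $\Gamma$-mass at least $1/2$. Let $\Pi$ be the restriction of $(4k2^b)^{-r}\Gamma$ to these $w$.

At each $x\in A$ we have $d\bar\nu/d\mu\ge(k2^b)^{-1}$ except with probability $2^{-k}\le1/(16r)$. When this holds at all $r$ points of $w$, we have $(dP_\sigma/d\Pi)(w)\ge1$, since $\mu(\cdot\mid A)\le2\mu$. Thus (1) holds with $\rho=\frac12(4k2^b)^{-r}$.

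Apply Lemma 2 with $3\epsilon$ in place of $\epsilon$, and output $X_w$. The expected error is at most $18\epsilon+3\epsilon$. †

The number of queries here is exponential in $rb$, and we make no claim of computational efficiency.

**Lemma 4.** *If $\mathcal P$ is uniformly atomic, then every class is privately learnable under $\mathcal P$.*

*Proof.* Given $\epsilon\le1/4$, take $k$ as in Definition 3. For each $\mu\in\mathcal P$, the atoms of mass at least $\epsilon/k$ have total mass at least $1-2\epsilon$. Choose $m$, depending only on $k$ and $\epsilon$, so that $m$ samples contain all these atoms with probability at least $15/16$.

Let $W$ consist of the finite subsets of $M$, regarded as hypotheses which ignore the measurement. Let $P_\sigma$ be uniform on the subsets of the set of sampled points. Then (1) holds when $\Pi$ gives mass $2^{-m}$ to the set of those atoms of mass at least $\epsilon/k$ which are labeled $1$. This set has error at most $2\epsilon$, so Lemma 2 applies. †

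## 5 Unpredictable Measures

We now show that a private learner for a class of infinite Littlestone dimension contains a predictor. The predictor runs the learner with invented answers and reports one of its queries. If this fails to predict some part of the population, we shall plant an arbitrary threshold problem in that part and obtain an algorithm whose output distribution hardly depends on its sample. The next lemma rules out such algorithms.

**Lemma 5.** *For every $J$ there are $N$ and a random threshold distribution $D$ on $[N]$, taking finitely many values, such that every kernel $A$ from $([N]\times2)^J$ to $2^{[N]}$ satisfies*
$$200\,\mathbf E\operatorname{err}_D(g)+32\,\mathbf E\,\Delta(A(z),A(z'))>1 .$$
*Here $z,z'$ are independent with law $D^J$ given $D$, and $g\sim A(z)$.*

*Proof.* Consider Lemma 2 with $m=J$, $\alpha=0.1$, $\epsilon=1/100$ and $\rho=1/2$. Its sample size $n$ is logarithmic in $\beta^{-1}$, so we may fix $\beta$ with $\beta\le cn^{-3}$. Take $N$ from Lemma 1(iii).

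For a fixed threshold distribution $D$, let $\Phi(A,D)$ be the left side of the desired inequality. Suppose $\Phi(A,D)\le1$. Let $\Pi$ be the restriction of $\bar A=\mathbf EA(z)$ to the functions of error at most $1/100$. Then $\|\Pi\|\ge1/2$ by Markov's inequality, and by convexity
$$\mathbf E\|(\Pi-A(z))^+\|\le\mathbf E\,\Delta(\bar A,A(z))\le1/32 .$$
So (1) holds. If this were so for every $D$, Lemma 2 would contradict Lemma 1(iii).

The open sets $\{A:\Phi(A,D)>1\}$ therefore cover the compact convex set of all kernels. Pass to a finite subcover. Since $\Phi$ is continuous and convex in $A$, the minimax theorem gives the required mixture of the corresponding distributions. †

We also need to pass from privacy to stability in total variation. Such implications are known [8], and the following elementary form suffices.

**Lemma 6.** *Let $A$ be a $(1,\beta)$-private kernel from $M^\ell$ to a finite set. Let $\xi$ be an $\ell\times K$ array of independent points of $M$, not necessarily identically distributed. Let $P_\xi$ be the output law of $A$ on one uniformly chosen entry from each row. Then*
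$$\mathbf E\|P_\xi-\mathbf EP_\xi\|\le2\ell(K^{-1/2}+\beta).$$

*Proof.* Let $\hat\pi_i$ be the empirical measure of row $i$, and put $\pi_i=\mathbf E\hat\pi_i$. Then $P_\xi$ and $\mathbf EP_\xi$ are the output laws of $A$ on inputs drawn from $\prod\hat\pi_i$ and $\prod\pi_i$, respectively. We exchange the factors one at a time.

For the $i$th exchange, condition on the other rows. Let $P_x$ be the output law when the $i$th input is $x$, and put $P=\int P_x\,d\pi_i(x)$. By privacy, $P'_x=\min(P_x,eP)$ satisfies $\|P_x-P'_x\|\le\beta$. For each output $g$, the quantity $\int P'_x(g)\,d\hat\pi_i(x)$ is an average of $K$ independent variables in $[0,eP(g)]$. Its expected deviation from its mean is thus at most $2P(g)K^{-1/2}$. Summing over $g$, the exchange costs at most $2K^{-1/2}+2\beta$. †

The last tool is the variance drop inequality of Madiman and Barron [18], in vector form.

**Lemma 7.** *Let $z$ have finitely many independent coordinates. Let $(F_s)$ be a finite family of functions of $z$ with values in the unit ball of a Euclidean space. Suppose that $F_s$ depends only on the coordinates in $I_s$, and that each coordinate belongs to $I_s$ for at most a fraction $\theta$ of the indices $s$. Then the average $F$ of the $F_s$ satisfies $\mathbf E\|F-\mathbf EF\|_2^2\le\theta$.*

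*Proof.* Write the orthogonal Hoeffding decomposition $F_s=\sum_CF_s^C$ over sets $C$ of coordinates. We have $F_s^C=0$ unless $C\subset I_s$. For nonempty $C$, the Cauchy–Schwarz inequality therefore gives $\mathbf E\|F^C\|_2^2\le\theta\,\mathbf E_s\mathbf E\|F_s^C\|_2^2$. Sum over $C$. †

From now on, $\gamma=10^{-5}$.

**Lemma 8.** *Suppose $\mathfrak X$ has infinite Littlestone dimension and $0<\epsilon<\gamma$. If some $(1,\gamma/\ell)$-private $(\ell,q)$-learner $\Lambda$ has error at most $\epsilon$ on $\mathcal P$, then $\mathcal P$ has an $(m,b,2\epsilon/\gamma)$-predictor with*
$$m=O(\ell^3\log\epsilon^{-1}),\qquad b=O(\ell+q+\log\log\epsilon^{-1}).$$
*The implied constants are absolute.*

*Proof.* Put $K_0=\lceil\ell^2/\gamma^2\rceil$, $n=\ell K_0$ and $Q=\ell+q$. Choose integers
$$K\ge1+4n(Q+1)/\gamma^3,\qquad L\ge(Q+1)^2/\gamma ,$$
and let
$$\mathcal J=\{(T,i):\ T\subset[K]^n,\ |T|\le2\gamma K^n,\ i\in[L]\}.$$
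Take $N$ and the random distribution $D$ from Lemma 5 with $J=|\mathcal J|$. Identify the points $y_0,\dots,y_N$ of Lemma 1(ii) with $0,\dots,N$. An *answer* is an element of $[N]\times2$ or the blank answer $*=(0,0)$. Every $X_t$ is consistent with $*$.

A *run* on $\xi\in M^n$ proceeds as follows. Arrange $\xi$ in $\ell$ rows of length $K_0$ and choose one entry uniformly from each row. Ask for an answer at each chosen point, and use its second coordinate as the label. Then execute $\Lambda$ on these examples, asking for an answer at each query and passing on its first coordinate. A run asks $Q$ questions in all.

Let $v_1,\dots,v_{Q+1}$ be independent with law $D$, given $D$. In every experiment below, a repeated question receives its earlier answer.

*The predictor.* Perform a run on $\xi$ in which the $j$th question, if new, is answered by $v_j$ or by $*$ according to a fair coin. Let $\nu_\xi$ be the law of a uniformly chosen question of this run. The kernel $\nu$ does not depend on the true measure.

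Fix $\mu\in\mathcal P$ and put $\tau=\gamma/(Q2^Q)$. Choose a Hahn set $E_\xi$, so that $\nu_\xi\ge\tau\mu$ on $E_\xi$ and $\nu_\xi\le\tau\mu$ off it. Define
$$B=\big\{x\in M:\ \mu^n\{\xi:x\in E_\xi\}\le\gamma\big\}.$$
We shall prove that $\mu(B)\le\epsilon/\gamma$.

This suffices. Indeed, average $\nu_\xi$ over $R=\lceil\gamma^{-1}\log\epsilon^{-1}\rceil$ independent blocks $\xi$. A point outside $B$ lies in one of the corresponding sets $E_\xi$ except with probability $\epsilon$, and on those sets the average has density at least $\tau/R$. The average is therefore an $(nR,\log_2(R/\tau),2\epsilon/\gamma)$-predictor.

Suppose, then, that $\mu(B)>\epsilon/\gamma$.

*The ideal experiment.* Draw $\xi\sim\mu^n$ and, independently, $x\sim\mu(\cdot\mid B)$. Perform a run on $\xi$, and afterwards ask $x$ as question $Q+1$. Answer the $j$th question, if new, by $v_j$ when it lies in $B$ and by $*$ otherwise. If $h$ is the output of the run, let $g\in2^{[N]}$ be the restriction of $h(x,\cdot)$ to $[N]$.

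With probability $2^{-Q}$, the coins in the definition of $\nu_\xi$ reproduce the membership in $B$ of the first $Q$ questions. Hence
$$\Pr[\text{the run asks a question outside }E_\xi]\le Q2^Q\,\mathbf E\,\nu_\xi(M\setminus E_\xi)\le\gamma. \tag{2}$$

*Bucket experiments.* Let $\chi$ be a random partial map from $B$ to a finite set of buckets, with $(\chi,\xi)$ independent of the other randomness above. Give the buckets values $z$ which are independent with law $D$, given $D$. The *bucket experiment* is like the ideal one, except that a question $y$ is answered by $z_{\chi(y)}$, or by $*$ if $\chi(y)$ is undefined. These answers come from a genuine measurement and a target $X_t$.

Call $\chi$ *faithful* if it is defined and injective on the set of those questions of the ideal experiment which lie in $B$. We may reveal $z$ gradually, giving a bucket the value $v_j$ when it is first met at question $j$. Under this coupling the two experiments coincide whenever $\chi$ is faithful.

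Fix finite Borel partitions $\mathcal F_1,\mathcal F_2,\dots$ of $M$ which refine one another and separate points. First let $\chi$ send each point of $B$ to its cell in $\mathcal F_k$. The measurement is then independent of the training points, so $h$ errs at $x$ with probability at most $\epsilon/\mu(B)<\gamma$. As $k\to\infty$, this $\chi$ is faithful with probability tending to $1$. Thus $h$ errs at $x$ with probability at most $\gamma$ in the ideal experiment.

Since $x\in B$ is independent of $\xi$, we have $\Pr[x\in E_\xi]\le\gamma$. By (2), the point $x$ repeats an earlier question with probability at most $2\gamma$. Otherwise its answer is $v_{Q+1}$, which is independent of $g$ given $D$. So in the ideal experiment
$$\mathbf E\operatorname{err}_D(g)\le3\gamma. \tag{3}$$

*Boundedly many buckets.* We now need buckets whose number does not depend on $N$ or $\mu$, and each of which matters to few runs.

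Let $U$ be an $n\times K$ array of independent points from $\mu$. A *selection* $s\in[K]^n$ picks one entry from each row, giving $U_s\in M^n$. Generate $\xi$ as $U_s$ for a uniformly random $s$. For $y\in M$ put
$$T(y)=\{s'\in[K]^n:\ y\in E_{U_{s'}}\}.$$
Let $\eta:M\to[L]$ take independent uniform values on the cells of $\mathcal F_k$. Define
$$\chi(y)=(T(y),\eta(y))\in\mathcal J\qquad\text{if }y\in B\text{ and }|T(y)|\le2\gamma K^n,$$
and leave $\chi$ undefined elsewhere. We claim that, for large $k$, this $\chi$ is faithful except with probability $2\gamma$.

Condition on $s$ and on the whole ideal experiment. The unselected entries of $U$ remain independent with law $\mu$. Fix a question $y\in B$. At most a fraction $n/K\le\gamma/2$ of all selections share an entry with $s$. Among the others, let $V$ be the fraction which belong to $T(y)$. Then $\mathbf EV\le\gamma$ by the definition of $B$. Selections with no common entry contribute independently, so $\operatorname{Var}V\le n/(K-1)$. By Chebyshev's inequality,
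$$\Pr\big[|T(y)|>2\gamma K^n\big]\le\Pr[V>3\gamma/2]\le\frac{4n}{\gamma^2(K-1)}\le\frac{\gamma}{Q+1}.$$
So $\chi$ is defined at all the questions in $B$ except with probability $\gamma$.

Fix $k$ so large that two distinct questions of the ideal experiment share a cell with probability at most $\gamma/2$. The probability that two questions in different cells share a value of $\eta$ is at most $\binom{Q+1}{2}/L\le\gamma/2$. This proves the claim.

Let $A(z)$ be the law of $g$ in this bucket experiment, given the bucket values $z\in([N]\times2)^{\mathcal J}$. The kernel $A$ does not depend on the realized value of $D$. By (2), (3) and the claim, the bucket experiment satisfies
$$\mathbf E\operatorname{err}_D(g)\le5\gamma,\qquad \Pr[\text{the run asks a question outside }E_{U_s}]\le3\gamma. \tag{4}$$

*Stability of $A$.* Given $U$ and $\eta$, let $P_{s,z}$ be the law of $g$ for the selection $s$ and the bucket values $z$, and let $\bar P_z$ be its average over $s$. Thus $A(z)$ is the average of $\bar P_z$ over $U$ and $\eta$.

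Once $U$, $\eta$ and $z$ are fixed, the measurement is fixed and $U_s$ has independent entries. Moreover, $g$ is obtained from the private output $h$ by independent randomness. Lemma 6 therefore gives
$$\mathbf E_s\|P_{s,z}-\bar P_z\|\le2\ell(K_0^{-1/2}+\gamma/\ell)\le4\gamma. \tag{5}$$

Let $z^s$ be obtained from $z$ by putting $*$ in every bucket $(T,i)$ with $s\notin T$. If $y\in E_{U_s}$ then $s\in T(y)$, so $z$ and $z^s$ give the same answer at $y$. By (4),
$$\mathbf E\|P_{s,z}-P_{s,z^s}\|\le6\gamma. \tag{6}$$

Regard $F_s(z)=\sqrt{P_{s,z^s}}$ as a unit vector indexed by $2^{[N]}$, and let $F(z)$ be its average over $s$. The coordinate $(T,i)$ of $z$ affects $F_s$ only when $s\in T$, that is, for at most a fraction $2\gamma$ of the selections. Apply Lemma 7 conditionally on $U$, $\eta$ and $D$. Writing $\bar F$ for the conditional mean of $F$, we obtain
$$\mathbf E\|F(z)-\bar F\|_2^2\le2\gamma .$$
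By convexity, the inequality $(\sqrt a-\sqrt{a'})^2\le|a-a'|$, and (5) and (6),
$$\mathbf E\big\|F(z)-\sqrt{\bar P_z}\big\|_2^2\le\mathbf E\|P_{s,z^s}-\bar P_z\|\le10\gamma .$$
Hence $\mathbf E\|\sqrt{\bar P_z}-\bar F\|_2^2\le24\gamma$. For a conditionally independent copy $z'$ of $z$, it follows that
$$\mathbf E\big\|\sqrt{\bar P_z}-\sqrt{\bar P_{z'}}\big\|_2^2\le48\gamma .$$
The Cauchy–Schwarz inequality gives $\Delta(P,P')\le\|\sqrt P-\sqrt{P'}\|_2$. Averaging over $U$ and $\eta$, we conclude that
$$\mathbf E\,\Delta(A(z),A(z'))\le\sqrt{48\gamma}.$$

Together with (4), this bounds the left side in Lemma 5 by $1000\gamma+32\sqrt{48\gamma}<1$. The contradiction shows that $\mu(B)\le\epsilon/\gamma$. †

## 6 Classification

**Theorem 1.** *The class $\mathfrak X$ is privately learnable under $\mathcal P$ if and only if at least one of the following holds.*

*(i) $\mathfrak X$ has finite Littlestone dimension.*

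*(ii) $\mathfrak X$ has finite VC dimension and $\mathcal P$ is predictable.*

*(iii) $\mathcal P$ is uniformly atomic.*

*Proof.* In case (i), query $\phi$ at the training points and apply Lemma 1(i). Cases (ii) and (iii) are Lemmas 3 and 4. In each case $\ell=O(\log\beta^{-1})$, so we can arrange $\beta\le\epsilon/\ell$.

Conversely, suppose $\mathfrak X$ is privately learnable under $\mathcal P$ and (i) fails. By Lemma 8, $\mathcal P$ is predictable, so (ii) holds if the VC dimension is finite.

Suppose it is infinite. Take an $(\ell,q)$-learner with error at most $\epsilon$, and take $\mu\in\mathcal P$. Let $B$ be the complement of the set of atoms of mass greater than $\epsilon/\ell$, and partition $B$ into finitely many pieces of mass at most $\epsilon/\ell$. Let $\phi$ send these pieces and $M\setminus B$ to distinct points of a shattered set, and choose the labels of those points uniformly at random. On a piece containing no training point, the learner errs with probability $1/2$. Hence $\epsilon\ge\frac12(\mu(B)-\epsilon)$. So at most $\ell/\epsilon$ points carry mass at least $1-3\epsilon$, which proves (iii). †

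**Corollary.** *The following are equivalent:*

*(a) $\mathcal P$ is predictable;*

*(b) the class $\{(a,1]:a\in[0,1]\}$ is privately learnable under $\mathcal P$;*

*(c) some class of infinite Littlestone dimension is privately learnable under $\mathcal P$;*

*(d) every VC class is privately learnable under $\mathcal P$, with outputs in the class.*

The learners of [7] are purely private. For such learners the information about the measure cannot be taken from the data.

**Theorem 2.** *Suppose $\mathfrak X$ has finite VC dimension and infinite Littlestone dimension, and the members of $\mathcal P$ are atomless. Then $\mathfrak X$ is purely privately learnable under $\mathcal P$ if and only if $\mathcal P$ is predictable with $m=0$.*

*Proof.* If $m=0$, the measure $P$ in the proof of Lemma 3 does not depend on the data and gives mass at least $\rho$ to the $w$ of error at most $3\epsilon$. Draw $\lceil\rho^{-1}\log\epsilon^{-1}\rceil$ independent elements from it. Except with probability $\epsilon$, one of them has error at most $3\epsilon$. Select among them with the purely private agnostic learner for finite classes [16].

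Conversely, let $\Lambda$ be a $(1,0)$-private $(\ell,q)$-learner with error at most $\epsilon$. We may assume $q\ge1$. Put $\rho=e^{-\ell}/4$. By Lemma 2 with $m=0$ and Lemma 1(iii), there is $N$ for which no single probability measure on $2^{[N]}$ gives mass at least $\rho$ to $\{g:\operatorname{err}_D(g)\le1/100\}$ for every threshold distribution $D$.

Fix an input $\sigma_0$. Let $\nu$ be the law of a uniformly chosen query of $\Lambda$ on $\sigma_0$, when the answers are independent and uniform in $\{y_0,\dots,y_N\}$. Put $\tau=\rho/(q(N+1)^q)$. Given $\mu\in\mathcal P$, choose $B$ with $\nu\le\tau\mu$ on $B$ and $\nu\ge\tau\mu$ off $B$. Under any measurement with values in $\{y_0,\dots,y_N\}$, the learner on input $\sigma_0$ queries $B$ with probability at most $\rho$.

Suppose $\mu(B)>\epsilon/\gamma$, and fix a threshold distribution $D$. Perform the ideal experiment of Lemma 8 with this $B$ and $D$. Since $\mu$ is atomless, $x$ is almost surely a new question, and the argument for (3) gives $\mathbf E\operatorname{err}_D(g)\le\gamma$. In the bucket experiment on the cells of $\mathcal F_k$, for large $k$, the function $g$ therefore has error at most $1/100$ with probability at least $1/2$.

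By pure privacy, this probability remains at least $e^{-\ell}/2=2\rho$ when the input is replaced by $\sigma_0$. It remains at least $\rho$ when the measurement is then replaced by the constant $y_0$. The resulting law of $g$ does not depend on $D$, contrary to the choice of $N$. So $\mu(B)\le\epsilon/\gamma$, and $\nu$ is a $(0,\log_2\tau^{-1},\epsilon/\gamma)$-predictor. †

Finally, we show that the bound on queries cannot be removed from Theorem 1.

**Lemma 9.** *There is an unpredictable family on a countable set under which $\{(a,1]:a\in[0,1]\}$ is privately learnable if the number of queries is only required to be finite on each input.*

*Proof.* For $k\ge2$ choose a prime $p=p_k\ge k^8$, and put $V_k=\mathbf F_p^{k+1}$. Let $M$ be the disjoint union of the $V_k$, and let $\mathcal P$ consist of the uniform measures on their linear hyperplanes.

Given $m$ and $b$, take $k>m$ and a uniformly random hyperplane $F\subset V_k$. The span of $m$ samples has measure at most $1/p$ in $F$. Given the samples, each point outside their span belongs to $F$ with probability at most $1/p$. Hence any prediction has density at least $2^{-b}$ at a fresh point with probability at most $(1+2^b)/p$. Letting $k$ grow shows that $\mathcal P$ is unpredictable.

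To learn, take two samples $\xi_1,\xi_2\in V_k$ and query $\phi$ on all of $V_k$. If the samples lie in different spaces, use a fixed hypothesis. The sets $V_k\cap\phi^{-1}(a,1]$ form a chain $\mathcal C$ with at most $p^{k+1}+1$ members. The $p$ points $\xi_1+c\xi_2$, for $c\in\mathbf F_p$, are pairwise independent with law $\mu$. Let $\hat\mu$ be their empirical measure.

Put $n=\lceil p^{1/4}\rceil$. For each $j\le n$, take the smallest and the largest member of $\mathcal C$ with measure in $[(j-1)/n,j/n]$, if there are any. Every member of $\mathcal C$ lies between such a pair, so
$$\mathbf E\max_{A\in\mathcal C}|\hat\mu(A)-\mu(A)|\le\frac1n+\frac{2n}{2\sqrt p}\le3p^{-1/4}.$$
The maximum is thus at most $48p^{-1/4}$ with probability at least $15/16$.

Let $\epsilon\le1/6$ and $\theta=\epsilon^{-1}\log(2|\mathcal C|)$. Choose $t$ uniformly among the multiples of $\epsilon$ in $[0,1]$, and then choose $A\in\mathcal C$ with probability proportional to $e^{-\theta|\hat\mu(A)-t|}$. Call the resulting law $P_\xi$, and let $P$ be the corresponding law with $\mu$ in place of $\hat\mu$.

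With probability at least $\epsilon/2$, the number $t$ is within $\epsilon$ of the measure of the target. In that event a draw from $P$ has $|\mu(A)-t|\le2\epsilon$ with probability at least $1/2$. Since $\mathcal C$ is a chain, $P$ gives mass at least $\epsilon/4$ to sets of error at most $3\epsilon$.

As $p\ge k^8$, we have $96\theta p^{-1/4}\le c_0/\epsilon$ for an absolute constant $c_0$. Therefore $P_\xi\ge e^{-c_0/\epsilon}P$ with probability at least $15/16$. So (1) holds with $m=2$ and $\rho=\epsilon e^{-c_0/\epsilon}/4$, and Lemma 2 gives a private learner whose sample size is independent of $k$ and $\phi$. †
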